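# Discrete Stein Operators and Discrepancies via Transposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Liu, Rao and Neville (2018) characterized the linear Stein operators on a finite space, and proved that their kernelized discrete Stein discrepancy has two closed forms and separates distributions. We derive these results at full strength by transposing the matrix of the Stein operator. The necessity half of the characterization becomes a single substitution, and the three properties of the discrepancy are read off one quadratic form. Stein's identity, conditional distributions and Brook's lemma are no longer needed as intermediate steps.

## 1. Introduction

A goodness-of-fit test asks whether samples from an unknown distribution $q$ are consistent with a model $p$. When $p$ cannot be normalized, one may apply a *Stein operator*, whose outputs have mean zero under $p$, and measure how large their mean can be under $q$ (Gorham & Mackey, 2015). Kernel methods make this quantity computable (Oates et al., 2017; Chwialkowski et al., 2016; Liu et al., 2016).

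Yang et al. (2018) carried this construction to finite spaces. Their main result has two parts. The first, their Theorem 3, states that every linear Stein operator arises from a pair of adjoint operators. The second, their Theorems 6 and 7 together with Lemma 8, states that the *kernelized discrete Stein discrepancy* (KDSD) has two closed forms and, for a strictly positive definite kernel, vanishes exactly when $q=p$.

In this work, we prove both parts by letting the transposed Stein operator act on the distribution. For the characterization, this shows that the score term can always be taken to be zero, so there is no equation to solve. For the discrepancy, it replaces a chain of seven statements by one calculation. We use only matrix multiplication, the reproducing property and the Cauchy–Schwarz inequality.

**Outline.** After fixing notation in Section 2, we treat the characterization in Section 3 and the discrepancy in Section 4. Section 5 records the consequence for testing, Section 6 compares the argument with earlier proofs, and Section 7 concludes.

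## 2. Notation and Preliminaries

Let $\mathcal X$ be a finite set. We regard real functions on $\mathcal X^d$ as column vectors and linear operators on them as matrices. Products and quotients of functions are pointwise, and $\operatorname{diag}(h)$ is multiplication by $h$. A probability mass function (pmf) is *positive* if it vanishes nowhere. Throughout, $p$ is a positive pmf. For any pmf $q$, matrix $T$ and function $f$,

$$\mathbb E_{\mathbf x\sim q}[Tf(\mathbf x)]=q^{\mathsf T}Tf=(T^{\mathsf T}q)^{\mathsf T}f. \tag{1}$$

Let $k$ be a kernel on $\mathcal X^d$, so that its Gram matrix $K=[k(\mathbf x,\mathbf x')]_{\mathbf x,\mathbf x'\in\mathcal X^d}$ is symmetric and positive semidefinite. Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS). For any vector $v$, the function $Kv=\sum_{\mathbf x}v(\mathbf x)k(\cdot,\mathbf x)$ lies in $\mathcal H$, and the reproducing property reads

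$$\langle Kv,f\rangle_{\mathcal H}=v^{\mathsf T}f,\qquad f\in\mathcal H. \tag{2}$$

The inner product on $\mathcal H^d$ is the sum of the inner products of the components.

## 3. Discrete Stein Operators

We first write the difference Stein operator of Yang et al. (2018) as a matrix, and then turn to general operators.

### 3.1. Difference Stein Operator

Fix a cyclic permutation $\neg$ of $\mathcal X$, that is, a permutation with a single orbit. Let $\neg_i$ apply it to the $i$-th coordinate of $\mathbf x\in\mathcal X^d$.

**Definition 1** (Difference score and Stein operator). For $i=1,\dots,d$, set

$$\Delta_if(\mathbf x)=f(\mathbf x)-f(\neg_i\mathbf x),\qquad \Delta_i^*f(\mathbf x)=f(\mathbf x)-f(\neg_i^{-1}\mathbf x).$$

The *score* $\mathbf s_p$ and the *difference Stein operator* of $p$ have components

$$s_{p,i}=\Delta_ip/p,\qquad A_if=s_{p,i}f-\Delta_i^*f.$$

The transpose of a permutation matrix is its inverse, so $\Delta_i^*=\Delta_i^{\mathsf T}$. Hence

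$$A_i=\operatorname{diag}(s_{p,i})-\Delta_i^{\mathsf T}. \tag{3}$$

### 3.2. Characterization of Stein Operators

Replace $\Delta_i$ by an arbitrary matrix $L=[g(\mathbf x,\mathbf x')]$. The adjoint pair considered by Yang et al. is

$$Lf(\mathbf x)=\sum_{\mathbf x'}g(\mathbf x,\mathbf x')f(\mathbf x'),\qquad L^*f(\mathbf x)=\sum_{\mathbf x'}g(\mathbf x',\mathbf x)f(\mathbf x'),$$

so $L^*=L^{\mathsf T}$. With $s_p=Lp/p$, the operator $f\mapsto s_pf-L^*f$ has matrix

$$A=\operatorname{diag}(s_p)-L^{\mathsf T}. \tag{4}$$

Transposing gives the identity on which both of our proofs rest:

$$A^{\mathsf T}q=s_p\,q-Lq=q\,(s_p-s_q). \tag{5}$$

The first equality holds for every $q$. The second holds for positive $q$, by the definition $s_q=Lq/q$.

**Theorem 1** (Theorem 3 of Yang et al., 2018). *Let $p$ be a positive pmf on $\mathcal X^d$ and $T$ a linear operator. Then Stein's identity $\mathbb E_{\mathbf x\sim p}[Tf(\mathbf x)]=0$ holds for every $f:\mathcal X^d\to\mathbb R$ if and only if there is an $L$ such that*

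$$Tf=\frac{Lp}{p}\,f-L^*f\qquad\text{for every } f.$$

*Proof.* By Eq. (1), Stein's identity says that $T^{\mathsf T}p=0$.

*Sufficiency:* Put $q=p$ in Eq. (5).

*Necessity:* Take $L=-T^{\mathsf T}$. Then $Lp=0$ and $-L^*=T$. □

If $Tf$ is vector-valued, the same proof applies to each component, with $g$ vector-valued.

**Remark 1** (All representations). If $T^{\mathsf T}p=0$, the matrices representing $T$ are exactly $L=\operatorname{diag}(h)-T^{\mathsf T}$, with $h$ arbitrary. Indeed, Eq. (4) forces this form, and any such $L$ has score $Lp/p=h$, so that Eq. (4) returns $T$. The proof above chooses $h=0$. As in the original theorem, $p$ is fixed and $L$ depends on $T$. This dependence is unavoidable, since $T$ determines all off-diagonal entries of $L$.

## 4. Kernelized Discrete Stein Discrepancy

We return to the operators $A_1,\dots,A_d$ of Definition 1.

**Definition 2** (KDSD; Yang et al., 2018). For a pmf $q$ on $\mathcal X^d$, let

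$$\mathbb D(q\,\|\,p)=\sup_{\mathbf f\in\mathcal H^d,\ \|\mathbf f\|_{\mathcal H^d}\le1}\ \sum_{i=1}^d\mathbb E_{\mathbf x\sim q}[A_if_i(\mathbf x)].$$

The associated *Stein kernel* is

$$\begin{aligned}\kappa_p(\mathbf x,\mathbf x')=\sum_{i=1}^d\Big[\,&s_{p,i}(\mathbf x)\,k(\mathbf x,\mathbf x')\,s_{p,i}(\mathbf x')-s_{p,i}(\mathbf x)\,\Delta^*_{i,\mathbf x'}k(\mathbf x,\mathbf x')\\&-s_{p,i}(\mathbf x')\,\Delta^*_{i,\mathbf x}k(\mathbf x,\mathbf x')+\Delta^*_{i,\mathbf x}\Delta^*_{i,\mathbf x'}k(\mathbf x,\mathbf x')\Big],\end{aligned} \tag{6}$$

where the second subscript of $\Delta^*$ names the argument acted on. The sums over $i$ spell out the traces and inner products in the notation of Yang et al. Below, $\mathbf x,\mathbf x'\sim q$ are independent.

**Theorem 2** (Theorems 6 and 7 and Lemma 8 of Yang et al., 2018). *Let $p$ be a positive pmf and $q$ any pmf on $\mathcal X^d$.*

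*(i) If $q$ is positive and $\boldsymbol\delta=\mathbf s_p-\mathbf s_q$, then*

$$\mathbb D(q\,\|\,p)^2=\mathbb E_{\mathbf x,\mathbf x'\sim q}\big[\boldsymbol\delta(\mathbf x)^{\mathsf T}k(\mathbf x,\mathbf x')\,\boldsymbol\delta(\mathbf x')\big].$$

*(ii) $\mathbb D(q\,\|\,p)^2=\mathbb E_{\mathbf x,\mathbf x'\sim q}[\kappa_p(\mathbf x,\mathbf x')]$.*

*(iii) If $K$ is strictly positive definite, then $\mathbb D(q\,\|\,p)=0$ if and only if $q=p$.*

*Proof.* Let $w_i=A_i^{\mathsf T}q$. By Eqs. (1) and (2), the quantity maximized in Definition 2 is $\sum_i w_i^{\mathsf T}f_i=\sum_i\langle Kw_i,f_i\rangle_{\mathcal H}$. By Cauchy–Schwarz, its supremum over the unit ball is the norm of $(Kw_1,\dots,Kw_d)$. Evaluating this norm with Eq. (2) gives

$$\mathbb D(q\,\|\,p)^2=\sum_{i=1}^d w_i^{\mathsf T}Kw_i. \tag{7}$$

(i) By Eq. (5), $w_i=q\,\delta_i$. Substitute this in Eq. (7).

(ii) The right side of Eq. (7) is $q^{\mathsf T}\big(\sum_iA_iKA_i^{\mathsf T}\big)q$. The matrix $A_iKA_i^{\mathsf T}$ is $k$ with $A_i=s_{p,i}-\Delta_i^*$ applied in each argument, which is the $i$-th summand of Eq. (6).

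(iii) By Eq. (7), the discrepancy vanishes if and only if every $w_i=0$. With $r=q/p$, the first equality in Eq. (5) reads

$$w_i(\mathbf x)=q(\neg_i\mathbf x)-\frac{p(\neg_i\mathbf x)}{p(\mathbf x)}\,q(\mathbf x)=p(\neg_i\mathbf x)\big[r(\neg_i\mathbf x)-r(\mathbf x)\big]. \tag{8}$$

Repeated applications of $\neg_1,\dots,\neg_d$ lead from any point to any other, so all $w_i$ vanish if and only if $r$ is constant. Since $p$ and $q$ both sum to one, this means $q=p$. □

The original statements assume that $q$ is positive throughout, which parts (ii) and (iii) do not require. Two inputs to the original proof are now by-products. The difference Stein identity is a case of Theorem 1. The equivalence of $\mathbf s_p=\mathbf s_q$ and $p=q$, for positive $q$, follows by comparing Eqs. (5) and (8).

**Remark 2** (General operators). Eq. (7) and parts (i) and (ii) use only the form (4). They therefore hold with any matrices $L_1,\dots,L_m$ in place of $\Delta_1,\dots,\Delta_d$, and hence, by Theorem 1, for every linear Stein operator.

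Part (iii) needs a completeness condition, as $L_i=0$ shows. For strictly positive definite $K$, Eq. (7) says that $\mathbb D(q\,\|\,p)=0$ if and only if $q\in N:=\bigcap_i\ker A_i^{\mathsf T}$. Thus (iii) holds for all $q$ exactly when $N=\mathbb Rp$. For the "only if" direction, note that $p\in N$, so any $v\in N\setminus\mathbb Rp$ yields a second positive pmf in $N$ by normalizing $p+\varepsilon v$ with small $\varepsilon>0$.

**Remark 3** (Graph Laplacian). The other discrete example of Yang et al. is $Lf(\mathbf x)=f(\mathbf x)-|\mathcal N_{\mathbf x}|^{-1}\sum_{\mathbf x'\in\mathcal N_{\mathbf x}}f(\mathbf x')$, where $\mathcal N_{\mathbf x}\neq\emptyset$ is the set of neighbors of $\mathbf x$ in an undirected graph on $\mathcal X^d$. Here Eq. (5) gives

$$A^{\mathsf T}q(\mathbf x)=\frac1{|\mathcal N_{\mathbf x}|}\sum_{\mathbf x'\in\mathcal N_{\mathbf x}}p(\mathbf x')\big[r(\mathbf x')-r(\mathbf x)\big].$$

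If this vanishes, every neighbor of a maximizer of $r$ is again a maximizer. So (iii) holds whenever the graph is connected.

## 5. Goodness-of-Fit Testing via KDSD

Given independent samples $\mathbf x_1,\dots,\mathbf x_n\sim q$, Yang et al. test $H_0:q=p$ using the average of $\kappa_p(\mathbf x_a,\mathbf x_b)$ over pairs $a\ne b$. By Theorem 2, if $K$ is strictly positive definite, this statistic has mean zero under $H_0$ and positive mean under every alternative. Its limiting distributions and bootstrap calibration, which Yang et al. adapt from Liu et al. (2016), are separate results that we neither use nor reprove.

**Kernel choice.** The exponentiated Hamming kernel $k(\mathbf x,\mathbf x')=\exp\{-\frac1d\sum_i\mathbb I\{x_i\neq x_i'\}\}$ satisfies the hypothesis on $K$. Its Gram matrix is the $d$-fold Kronecker power of $(1-c)I+c\mathbf 1\mathbf 1^{\mathsf T}$ with $c=e^{-1/d}$, so every eigenvalue is at least $(1-c)^d>0$. This strict positivity is known (cf. Kanagawa et al., 2023; Srinivasan et al., 2026).

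## 6. Related Work and Discussion

**The original proofs.** Both theorems are due to Yang et al. (2018). The table compares the steps required, with their numbering in the middle column.

| Conclusion | Yang et al. (2018) | Here |
|---|---|---|
| Theorem 1, necessity | Split $T$ into a diagonal matrix and a remainder, solve for the diagonal, and convert back through Hadamard products | $L=-T^{\mathsf T}$ |
| Theorem 2(i) | Stein's identity (Theorem 2), a score-difference lemma (Lemma 10), and an RKHS computation | Substitute in Eq. (7) |
| Theorem 2(ii) | Part (i) and two more uses of Lemma 10 | Regroup Eq. (7) |
| Theorem 2(iii) | Part (i), recovery of the conditionals by telescoping products (Theorem 1), and the lemma of Brook (1964) (Lemma 9) | Eqs. (7) and (8) |

Their necessity proof already contains the equation $p^{\mathsf T}T=0$, which for Markov generators is the usual stationarity equation. We add the observation that the proof can end there, because the diagonal part may be zero. We know of no other proof of this characterization. Similarly, the quadratic form (7) appears at the end of their argument, in Lemma 8, with $w_i=q\,\delta_i$. Identifying this vector as $A_i^{\mathsf T}q$ lets us obtain the form first and deduce everything from it.

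**Closed forms.** The Cauchy–Schwarz step is standard (Chwialkowski et al., 2016; Liu et al., 2016). Applied to a Stein feature map, it gives part (ii) directly (Hodgkinson et al., 2020, Eq. (13); Matteucci & Kalinke, 2026, Section 2.2). The usual route to part (i) is then a second argument, which establishes Stein's identity under $q$ and subtracts the Stein operator of $q$ (see Barp et al., 2019, Appendix B.5.1).

**Adjoints and completeness.** Adjoint pairs appear in score matching (Lyu, 2009) and in Stein's method (Ley et al., 2017). The closest precedent for our vectors $w_i$ is the Schwartz distribution $s_pQ-\partial Q$, which Barp et al. (2024) use to study separation on $\mathbb R^d$.

Connectivity as a substitute for Brook's lemma is also known. Meng et al. (2022, Theorem 1) recover a pmf by multiplying neighboring probability ratios along paths. Our last step is the same idea applied to $q/p$, as in the continuous argument of Hyvärinen (2005). Differences of $q/p$ also appear in the analysis of a related discrepancy by Amin et al. (2023). For operators built from Markov chains, separation has been proved using ergodicity or irreducibility (Hodgkinson et al., 2020; Srinivasan et al., 2026).

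**Extent of the simplification.** The shortest proof of Theorem 2 that we can assemble from these works has four stages: the feature-map computation, Stein's identity, the subtraction giving part (i), and the path argument. The present proof keeps a form of the first and last stages, which we do not claim as new. It replaces the middle two by the transposition in Eq. (5), which also yields the sufficiency half of Theorem 1. Separation then no longer passes through part (i), and never divides by $q$.

## 7. Conclusion

We have obtained the characterization of discrete Stein operators and the three basic properties of the KDSD from the vector $A^{\mathsf T}q$. Stein's identity says that this vector vanishes at $q=p$, and the squared discrepancy is a quadratic form in it. For the difference operator, its entries are weighted increments of $q/p$, which gives separation.
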